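# Regularization Guarantees Optimal Stability in Dynamic Programming through Quadratic Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic programming is unstable: an arbitrarily small change in the input weights can replace the entire solution. Randomized approximation removes this instability for several families of dynamic programs, with Lipschitz constants that are polylogarithmic in the input size. The best constant attainable for dynamic programming in general has remained unknown. We determine it. For pure dynamic programs of size $N$ whose solutions are sets of at most $n$ elements, where $n\le N\le 2^{\sqrt n}$, the optimal worst-case Lipschitz constant of a $(1\pm\varepsilon)$-approximation is
$$\Theta\big(\varepsilon^{-1}\log N\,\log^{3/2}n\big).$$
For programs of polynomial size this is $\Theta(\varepsilon^{-1}\log^{5/2}n)$. The upper bound is attained in polynomial time by regularizing every decision of the program. Its proof uses a quadratic growth argument at each decision, and combines it with a variance budget that all decisions share. The lower bound holds for every randomized algorithm, regardless of running time.

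## 1 Introduction

How much must the output of a dynamic program change when its input changes a little? For exact solutions there is no useful bound: two disjoint solutions can be nearly tied, and then a tiny perturbation exchanges one for the other. This matters when the output is a route, a schedule, or an alignment computed from noisy measurements.

Randomization and approximation help. Kumabe and Yoshida (2023) measure the stability of an algorithm by its *Lipschitz constant*, the largest ratio between the expected weight of the change in the output and the $\ell_1$ change in the input. Stable approximation schemes are known for shortest paths, for chain problems, and for problems on graphs of bounded treewidth. Each pays several logarithmic factors, and the known lower bounds are far smaller. These works leave open the price of stability for dynamic programming as a method: what is the best Lipschitz constant that can be guaranteed, given only that the problem has a small dynamic program?

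We answer this question up to a constant factor, in the standard model of *pure* dynamic programs, also called tropical circuits. We take the idea that regularization stabilizes sequential decisions from Tamar, Soudry, and Zisselman (2022), who studied generalization in Bayesian reinforcement learning. They regularize the action distribution at every decision point, and show that the objective, although not convex, grows quadratically around its minimizer. Comparing this growth with the linear effect of a perturbation bounds the change in the policy, with each decision weighted by the probability of reaching it.

We apply a similar comparison to each decision of a dynamic program, where the objective is convex. In its plain form it costs a factor $K^2$ for a program with $K$ levels: the approximation error is divided among the levels, and a perturbation can affect each of them. To improve on this, we measure growth in a norm that depends on the current distribution. A decision then reacts only to the *standard deviation* of the perturbation across its options. The corresponding variances telescope, which reduces $K^2$ to $K^{3/2}$. We then show that this exponent is exact, using a program that stacks error-correcting codes at $K$ scales.

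Section 2 reviews earlier work, and Section 3 gives background. Section 4 states the main result and the lower bound. Section 5 defines regularized programs. Section 6 derives stability from quadratic growth for a single decision, and Section 7 extends it to a whole program. We discuss the remaining questions in Section 8.

## 2 Related Work

Varma and Yoshida (2021) introduced average sensitivity, the expected change in the output when a random input element is deleted. Kumabe and Yoshida (2022) began its study for dynamic programming. They obtained $O(\varepsilon^{-1}\log^3 n)$ for maximum weight chains and longest common subsequences, and $O(\varepsilon^{-1}\log^7 n)$ in quasi-polynomial time for RNA folding. For the Lipschitz constant of shortest paths, Kumabe and Yoshida (2023) proved the bounds $O(\varepsilon^{-1}\log^3 n)$ and $\Omega(\varepsilon^{-1})$.

Closest to our work is the meta-theorem of Gima, Kumabe, and Yoshida (2025) for bounded treewidth. They balance a tree decomposition and replace each maximum by a softmax, and we follow this outline. Their analysis is quadratic in the height, which for general programs corresponds to $\varepsilon^{-1}\log N\log^2 n$. Building on Fleming and Yoshida (2024), they also prove a polynomial lower bound for the max ones problem. Through a brute-force program, it gives $(\log N)^{\delta}$ in our setting, for some constants $\varepsilon,\delta>0$. We improve both sides until they meet. The trade-off for a single softmax was studied by Epasto et al. (2020). Regularized linear programs have been used for a pointwise notion of Lipschitz continuity (Kumabe and Yoshida 2023; Liu et al. 2024).

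Several of our tools come from elsewhere. Mensch and Blondel (2018) regularize the maxima of a dynamic program to make it differentiable. The shifted entropy is used in online algorithms (Buchbinder, Chen, and Naor 2014). Saving a square root of the horizon through the law of total variance is familiar from reinforcement learning (Azar, Munos, and Kappen 2013). The integration by parts in our lower bound is the fingerprinting method of differential privacy (Dwork et al. 2015; Steinke and Ullman 2017). To our knowledge, the variance analysis of the Lipschitz constant and the multiscale hard instance are new.

## 3 Background

### 3.1 Pure Dynamic Programs

Let $E$ be a finite set of variables with weights $w\in\mathbb R_{\ge0}^E$. A *program* is an acyclic circuit with one output gate. Every gate $g$ produces a set $F_g\subset\mathbb Z_{\ge 0}^E$ of solutions:

- An *input gate* produces $\{\mathbf 1_e\}$ for some $e\in E$, or $\{0\}$.
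- A *sum gate* with children $g_1,g_2$ produces $\{x_1+x_2: x_1\in F_{g_1},\,x_2\in F_{g_2}\}$.
- A *choice gate* has one or more children, and produces the union of their sets.

A program either minimizes or maximizes. We set $s=1$ in the first case and $s=-1$ in the second. Let $\mathrm{OPT}_g(w)$ be the optimum of $\langle w,x\rangle$ over $F_g$. It is computed by adding at sum gates and optimizing at choice gates. At the output gate we omit the subscript.

The *size* of a program is its number of gates and wires, and its *degree* is $\max_{x\in F}\|x\|_1$. It is *multilinear* if $F\subseteq\{0,1\}^E$, that is, if its solutions are sets. The *height* of a gate is the largest number of choice gates on a path ending at it, itself included. The height of the program is that of its output gate, and we discard gates that do not feed the output.

We use the classical depth reduction theorem, which holds over commutative semirings (see also Allender et al. 1998; Jukna 2015).

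**Theorem 1** (Valiant et al. 1983). *Given a program of size $N$ and degree at most $n$, where $n\ge2$, one can construct in time $\mathrm{poly}(N,n)$ a program with the same solution set $F$, size $\mathrm{poly}(N,n)$, and height $O(\log n)$.*

### 3.2 Correlated Sampling

The following coupling is standard. Equivalent constructions appear in Kleinberg and Tardos (2002).

**Lemma 1.** *Let $\xi_1,\xi_2,\dots$ be independent standard exponential variables. For a finite probability vector $\pi$, let $I(\pi)=\arg\min_i\xi_i/\pi_i$. Then $I(\pi)\sim\pi$, and $\Pr[I(\pi)\ne I(\pi')]\le\|\pi-\pi'\|_1$.*

*Proof.* The first claim holds because $\xi_i/\pi_i$ is exponential with rate $\pi_i$. If $\pi_i,\pi_i'>0$, conditioning on $\xi_i$ gives
$$\Pr[I(\pi)=I(\pi')=i]=\frac1{\sum_j\max(\pi_j/\pi_i,\,\pi_j'/\pi_i')}\ge\frac{\min(\pi_i,\pi_i')}{\sum_j\max(\pi_j,\pi_j')}.$$
With $\delta=\|\pi-\pi'\|_1/2$, the sum over $i$ is at least $(1-\delta)/(1+\delta)\ge1-2\delta$. ∎

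## 4 Problem Formulation

Fix a program. An algorithm maps weights $w$ to a random solution $X(w)\in F$. It is *$\varepsilon$-approximate* if, for all $w$,
$$\mathbb E\,|\langle w,X(w)\rangle-\mathrm{OPT}(w)|\le\varepsilon\,\mathrm{OPT}(w).$$
Write $w\circ x$ for the coordinatewise product. Following Kumabe and Yoshida (2023), the algorithm is *$L$-Lipschitz* if, for all $w,w'$, the two outputs can be coupled so that
$$\mathbb E\,\|w\circ X(w)-w'\circ X(w')\|_1\le L\,\|w-w'\|_1. \tag{1}$$
It is $L$-Lipschitz *under shared randomness* if (1) holds when both runs use the same random seed.

Let $L^*(n,N,\varepsilon)$ be the infimum of all $L$ such that every multilinear program of degree at most $n$ and size at most $N$ has an $\varepsilon$-approximate $L$-Lipschitz algorithm.

**Theorem 2** (Main result). *For all sufficiently large $n$, all $n\le N\le2^{\sqrt n}$, and all $0<\varepsilon\le1/128$,*
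$$L^*(n,N,\varepsilon)=\Theta\big(\varepsilon^{-1}\log N\,\log^{3/2}n\big).$$
*This holds separately for minimization and for maximization. The upper bound is attained under shared randomness, by a polynomial-time algorithm whose output is within a factor $1\pm\varepsilon$ of the optimum with probability one.*

Running times count real arithmetic, logarithms, exponentials, and uniform samples at unit cost.

### 4.1 A Lower Bound for All Algorithms

**Theorem 3.** *Let $K$ be odd, let $d$ be a power of two, and let $0<\varepsilon\le1/128$. There is a multilinear program with $d4^K$ variables, size $O(8^{d+K})$, and height $K$ on which every $\varepsilon$-approximate $L$-Lipschitz algorithm, for either objective, satisfies*
$$L\ge\frac{d\,K^{3/2}}{4096\,\varepsilon}.$$

*Proof.* (sketch; the full proof is in Appendix A.) A solution places a codeword of length $d$ on each block of a dyadic hierarchy with $K$ levels. A position reads one symbol from every level. Changing a symbol forces a change of codeword, which is visible on a constant fraction of the block. This gives the factor $d$. The program stays small because a block needs to know only $d+K$ symbols of its ancestors.

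The weights reward correlation with random targets. Each level accounts for a $1/K$ share of the reward, which gives the factor $K$. The reward is paid through variables that test signed majorities of the $K$ symbols. Each such variable has correlation about $K^{-1/2}$ with every level at once, which gives the factor $\sqrt K$. ∎

The rest of the main text proves the matching upper bound.

## 5 Regularized Dynamic Programs

Fix $0<\varepsilon\le1$ and a program of height at most $K$, where $K\ge1$. Suppose that each choice gate has at most $m$ children. Set
$$M=mK,\qquad \eta=\frac{\varepsilon}{4K},\qquad\lambda=\frac{\eta}{\ln(1+M)},\qquad\rho(p)=\int_0^p\ln(1+Mr)\,dr .$$
For a real vector $y$ with at most $m$ coordinates, consider the following strictly convex objective on the probability simplex:
$$f_y(\pi)=\langle\pi,y\rangle+\lambda\sum_i\rho(\pi_i).$$
Denote its minimizer by $\pi(y)$ and its minimum by $G(y)$. The optimality conditions give $\pi_i(y)=(e^{(\mu-y_i)/\lambda}-1)_+/M$ for some $\mu$. The normalization is piecewise linear in $e^{\mu/\lambda}$, so it can be solved by sorting.

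**Lemma 2.** *Let $J(y)=\{i:y_i\le\min_jy_j+\eta\}$. Then $\pi(y)$ is supported on $J(y)$, and $|G(y)-y_i|\le\eta$ for every $i\in J(y)$.*

*Proof.* On $[0,1]$ we have $0\le\lambda\rho'\le\eta$. If $\pi_i>0$, optimality gives $y_i+\lambda\rho'(\pi_i)\le y_j+\lambda\rho'(\pi_j)$ for all $j$, so $i\in J(y)$. Also $0\le\lambda\sum_i\rho(\pi_i)\le\eta$ on the simplex. Hence $G(y)$ lies in $[\min_jy_j,\ \min_jy_j+\eta]$, as does $y_i$ for $i\in J(y)$. ∎

The algorithm computes a deterministic value $V_g(w)\ge0$ and a random solution $X_g(w)\in F_g$ at each gate, from the inputs upward. We write $V_i,X_i$ for the quantities at the $i$-th child.

- At an input gate, $X_g$ is the unique solution and $V_g$ is its weight.
- At a sum gate, $V_g=V_1+V_2$ and $X_g=X_1+X_2$.
- At a choice gate whose best child value is zero, set $V_g=0$ and take the solution of the first child of value zero.
- At any other choice gate, ignore children of value zero (these occur only in maximization). For the remaining children let $y_i=s\ln V_i$, and set
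$$V_g=e^{sG(y)},\qquad X_g=X_{I(\pi(y))}.$$

Every choice gate has its own independent exponential variables for Lemma 1. These form the random seed. Regularizing on the logarithmic scale makes the error at a gate proportional to the value of that gate.

**Proposition 1.** *If $g$ has height at most $k$, then $\mathrm{OPT}_g(w)$ and $\langle w,X_g(w)\rangle$ both lie in $[e^{-\eta k}V_g,\ e^{\eta k}V_g]$. Consequently, the output is always within a factor $1\pm\varepsilon$ of the optimum.*

*Proof.* We use induction over the gates. The claim holds at inputs, and it is preserved at sum gates and at choice gates of value zero. At any other choice gate, Lemma 2 shows that the best child value and the value of the sampled child are both within a factor $e^{\pm\eta}$ of $V_g$. The children have height at most $k-1$, so the claim follows. At the output, the approximation ratio lies between $e^{-\varepsilon/2}\ge1-\varepsilon$ and $e^{\varepsilon/2}\le1+\varepsilon$. ∎

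## 6 Stability based on Quadratic Growth

We first treat one decision in isolation. For probability vectors $\pi,\pi'$, define
$$\omega_i=\max(\pi_i,\pi_i')+\frac1M,\qquad Q(\pi,\pi')=\sum_i\frac{(\pi_i-\pi_i')^2}{\omega_i}.$$

**Lemma 3** (Quadratic growth). *If $\pi=\pi(y)$, then every probability vector $\pi'$ satisfies $f_y(\pi')-f_y(\pi)\ge\frac\lambda2\,Q(\pi,\pi')$.*

*Proof.* Between $\pi_i$ and $\pi_i'$ we have $\rho''(p)=1/(p+1/M)\ge1/\omega_i$. By optimality, $\langle\nabla f_y(\pi),\pi'-\pi\rangle\ge0$. The claim follows from Taylor's theorem in each coordinate. ∎

The next proof resembles the growth-to-stability argument of Tamar, Soudry, and Zisselman (2022), with $Q$ in place of the squared Euclidean distance.

**Proposition 2.** *Let $\pi=\pi(y)$ and $\pi'=\pi(y')$, and let $J$ contain both supports. For every $c\in\mathbb R$,*
$$\|\pi-\pi'\|_1\le\frac{\sqrt3}{\lambda}\Big(\sum_{i\in J}\omega_i\,(y_i'-y_i-c)^2\Big)^{1/2}.$$
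*In particular, $\pi(\cdot)$ is continuous. Moreover, $G$ is differentiable, with $\nabla G(y)=\pi(y)$.*

*Proof.* Let $R^2$ be the sum on the right, and let $Q=Q(\pi,\pi')$. Apply Lemma 3 at $y$ and at $y'$, and add:
$$\lambda Q\le\langle\pi-\pi',\,y'-y\rangle=\sum_{i\in J}(\pi_i-\pi_i')(y_i'-y_i-c)\le\sqrt Q\,R.$$
Thus $\sqrt Q\le R/\lambda$. Since $\sum_i\omega_i\le3$, Cauchy–Schwarz gives $\|\pi-\pi'\|_1\le\sqrt{3Q}$, which proves the bound. The gradient formula follows from continuity of $\pi(\cdot)$ and
$$\langle\pi',y'-y\rangle\le G(y')-G(y)\le\langle\pi,y'-y\rangle.\qquad∎$$

## 7 Stability for Regularized Dynamic Programs

We prove stability with respect to the seminorm
$$\|\Delta\|_F=\max_{x\in F}\sum_ex_e|\Delta_e|.$$
For multilinear programs, $\|\Delta\|_F\le\|\Delta\|_1$.

**Theorem 4.** *For any program of height at most $K$ with at most $m$ children per choice gate, the algorithm of Section 5 satisfies, under shared randomness,*
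$$\mathbb E\,\|w\circ X(w)-w'\circ X(w')\|_1\le\Big(1+\frac{100\,K^{3/2}\ln(1+mK)}{\varepsilon}\Big)\|w-w'\|_F .$$

The proof needs two lemmas. Write $Y_g(w)=w\circ X_g(w)$ and $D_g(w,w')=\mathbb E\|Y_g(w)-Y_g(w')\|_1$.

**Lemma 4.** *At a sum gate, $D_g\le D_1+D_2$. At a choice gate with $V_g(w),V_g(w')>0$ and distributions $\pi,\pi'$,*
$$D_g\le\sum_i\pi_iD_i+e^{1/4}\big(V_g(w)+V_g(w')\big)\|\pi-\pi'\|_1. \tag{2}$$
*At every gate, $V_g$ is continuous on $\mathbb R^E_{\ge0}$, and $D_g(w,w')\to0$ as $w'\to w$.*

*Proof.* The first claim is the triangle inequality. At a choice gate, both runs select child $i$ with probability at most $\pi_i$, and this event is independent of the randomness below the gate. The runs select different children with probability at most $\|\pi-\pi'\|_1$. In that case we use $\|Y_g\|_1\le e^{1/4}V_g$, from Proposition 1. This proves (2).

We prove continuity by induction, and only choice gates need an argument. Suppose $V_g(w)=0$. By Proposition 1, both $V_g$ and $\|Y_g\|_1$ are bounded by $e^{1/2}\mathrm{OPT}_g$, which is continuous and vanishes at $w$.

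Suppose instead that $V_g(w)>0$. A child of value zero at $w$ receives no probability near $w$, by Lemma 2, so it can be dropped there. Proposition 2, applied to the other children, shows that $V_g$ and $\pi$ are continuous at $w$. Then (2) gives $D_g\to0$. ∎

Now fix $w,w'$, and let $\Delta=w'-w$ and $w_t=w+t\Delta$. By Proposition 1, $V_g=0$ exactly when $\mathrm{OPT}_g=0$, which depends only on the support of the weights. So for $t\in(0,1)$, each $V_g(w_t)$ is either identically zero or always positive. In both cases it is differentiable in $t$, by Proposition 2 and induction.

Fix $t\in(0,1)$, and denote derivatives in $t$ by dots. Let $u_g=\|\Delta\|_{F_g}$. Then $u_g=u_1+u_2$ at sum gates, and $u_g=\max_iu_i$ at choice gates. At a choice gate of positive value, define
$$z_i=\frac{V_g}{V_i}\,\dot V_i\qquad(i\in J(y)).$$
Lemma 2 and the formula $\nabla G=\pi$ give
$$\dot y_i=\frac{s\,z_i}{V_g},\qquad |z_i|\le e^\eta|\dot V_i|,\qquad\dot V_g=\sum_i\pi_iz_i. \tag{3}$$
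Let $\sigma_g$ be the standard deviation of $z_i$ under $\pi$, so that $\sigma_g^2+\dot V_g^2=\sum_i\pi_iz_i^2$.

Define $T_g=0$ at inputs and at gates of value zero. At the other gates, let $T_g=T_1+T_2$ for a sum and $T_g=\sigma_g+\sum_i\pi_iT_i$ for a choice. Thus $T_g$ adds up the standard deviations of the decisions at and below $g$, each weighted by its expected number of visits.

**Lemma 5** (Variance budget). *If $g$ has height at most $k$, then*
$$\Big(\frac{T_g^2}{k+1}+\dot V_g^2\Big)^{1/2}\le e^{\eta k}u_g .$$

*Proof.* We use induction over the gates. The claim is immediate at inputs and at gates of value zero. The left side is a norm of the pair $(T_g,\dot V_g)$, so the triangle inequality handles sum gates.

At a choice gate of positive value, $k\ge1$. By Cauchy–Schwarz and Jensen's inequality,
$$\frac{T_g^2}{k+1}\le\sigma_g^2+\frac1k\Big(\sum_i\pi_iT_i\Big)^2\le\sigma_g^2+\sum_i\pi_i\frac{T_i^2}k .$$
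Add $\dot V_g^2$. Then use (3) and the claim for the children, whose heights are at most $k-1$:
$$\frac{T_g^2}{k+1}+\dot V_g^2\le\sum_i\pi_i\Big(z_i^2+\frac{T_i^2}k\Big)\le e^{2\eta}\sum_i\pi_i\Big(\dot V_i^2+\frac{T_i^2}k\Big)\le e^{2\eta k}u_g^2.\qquad∎$$

*Proof of Theorem 4.* Let $S_g=\limsup_{h\to0}D_g(w_t,w_{t+h})/|h|$.

Consider a choice gate of positive value, with distribution $\pi$ at $w_t$ and $\pi^h$ at $w_{t+h}$. For small $h$, Lemma 2 and continuity show that both are supported on $J=J(y)$, where $y$ is evaluated at $w_t$. Apply Proposition 2 with $c=hs\dot V_g/V_g$. As $h\to0$ we have $\omega_i\to\pi_i+1/M$, so
$$V_g\limsup_{h\to0}\frac{\|\pi^h-\pi\|_1}{|h|}\le\frac{\sqrt3}\lambda\Big(\sum_{i\in J}\Big(\pi_i+\frac1M\Big)(z_i-\dot V_g)^2\Big)^{1/2}.$$
By (3) and Lemma 5, $|z_i|$ and $|\dot V_g|$ are at most $e^{1/4}u_g$, so $|z_i-\dot V_g|\le3u_g$. Since $|J|/M\le1/K$, the square root is at most $\sigma_g+3u_g/\sqrt K$. Substituting in (2), and using $2\sqrt3\,e^{1/4}<5$, gives
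$$S_g\le\sum_i\pi_iS_i+\frac5\lambda\Big(\sigma_g+\frac{3u_g}{\sqrt K}\Big).$$

At inputs, $S_g=u_g$. At gates of value zero, $S_g=0$. At sum gates, $S_g\le S_1+S_2$. By induction, every gate of height at most $k$ therefore satisfies
$$S_g\le u_g+\frac5\lambda\Big(T_g+\frac{3k\,u_g}{\sqrt K}\Big).$$
At the output, Lemma 5 gives $T\le e^{1/4}\sqrt{K+1}\,u\le2\sqrt K\,u$. Hence
$$S\le\Lambda:=\Big(1+\frac{25\sqrt K}{\lambda}\Big)\|\Delta\|_F\qquad\text{for every }t\in(0,1).$$

By Lemma 4 and the triangle inequality, $t\mapsto D(w,w_t)$ is continuous on $[0,1]$, and its upper Dini derivative is at most $\Lambda$ on $(0,1)$. Thus $D(w,w')\le\Lambda$. Substituting $1/\lambda=4K\ln(1+mK)/\varepsilon$ completes the proof. ∎

**Remark 1.** Bounding each $\sigma_g$ separately by $O(u_g)$ gives only $T=O(Ku)$, and hence a Lipschitz constant quadratic in $K$. The saving in Lemma 5 relies on passing the *regularized* value upward. Its derivative is an average under the same distribution $\pi$ from which the algorithm samples.

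*Proof of Theorem 2.* For the upper bound, apply Theorem 1. Since $N\ge n$, the resulting program has $K=O(\log n)$ and $m\le\mathrm{poly}(N)$. Proposition 1 and Theorem 4 give the claim.

For the lower bound, let $K$ be the largest odd integer not exceeding $\frac18\log_2n$. Let $d$ be the largest power of two not exceeding $\frac18\log_2N$. The program of Theorem 3 has size $O(N^{3/4})$, which is at most $N$ for large $n$. Its degree is at most $d4^K\le n^{3/4}$. It forces $L=\Omega(\varepsilon^{-1}\log N\log^{3/2}n)$. ∎

The seminorm in Theorem 4 also covers changes that affect many weights, provided that each solution uses few of them.

**Corollary 1.** *Longest common subsequence and RNA folding, on strings of length $n$, have polynomial-time $(1-\varepsilon)$-approximation algorithms with the following property. If any one letter is substituted or erased, and the other letters keep their indices, then in expectation $O(\varepsilon^{-1}\log^{5/2}n)$ matched pairs change.*

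*Proof.* Use one variable for each pair of positions, with weight $1$ if the two letters may be matched and $0$ otherwise. The usual recursions are
$$C(i,j)=\max\{C(i-1,j),\ C(i,j-1),\ C(i-1,j-1)+w_{ij}\},$$
$$R(i,j)=\max\Big\{R(i+1,j),\ \max_{i<k\le j}\big(w_{ik}+R(i+1,k-1)+R(k+1,j)\big)\Big\}.$$
They are programs of polynomial size and degree at most $n$, and they do not depend on the strings. The vector $w\circ X(w)$ is the indicator of a valid set of pairs, which we output. A solution contains at most one pair through the changed position, so $\|w-w'\|_F\le1$. Now apply Theorem 1, Proposition 1, and Theorem 4. ∎

Corollary 1 holds for the worst letter, whereas the $\log^3n$ and $\log^7n$ bounds of Kumabe and Yoshida (2022) hold for a random letter. Our algorithm does use the indices, so the corollary does not cover a deletion that renumbers the remaining letters.

**Example 1.** In a directed acyclic graph on $n$ vertices, Bellman's recursion is a multilinear program of size $O(n^2)$. Shortest and longest paths in such graphs therefore have $(1\pm\varepsilon)$-approximations with Lipschitz constant $O(\varepsilon^{-1}\log^{5/2}n)$.

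## 8 Discussion

We determined the worst-case price of stability for pure dynamic programming, and showed that regularizing each decision attains it. Theorem 2 concerns the class of all programs of a given size and degree. A particular problem in this class may admit a smaller constant.

**Problems with more structure.** The hard program uses sum gates to divide its memory between two subproblems, and it reads each variable at many gates. Path problems with one variable per edge have neither feature. We do not claim that Corollary 1 or Example 1 is tight.

**Graphs with cycles.** The usual shortest path programs for general graphs produce walks, so they are not multilinear. Theorem 4 still applies to them, but $\|\cdot\|_F$ then counts repeated edges. Our results therefore do not improve the $O(\varepsilon^{-1}\log^3n)$ bound for general graphs.

## Appendix A: Lower Bound

We prove Theorem 3.

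### A.1 The program

Let $\mathcal C\subseteq\{\pm1\}^d$ be an inclusion-maximal code with pairwise Hamming distances at least $d/4$. By maximality, every sign vector is within distance $d/4$ of a codeword.

Take $H=d2^{K-1}$ consecutive positions. For each level $k=1,\dots,K$, partition them into intervals of length $d2^{k-1}$, called *blocks*. Partition each block into $d$ intervals of length $2^{k-1}$, called *cells*. All these intervals are dyadic, and every position lies in one cell of each level.

A *configuration* $b$ assigns a codeword to every block, and hence a sign $b_B$ to every cell $B$. The *label* $b(p)\in\{\pm1\}^K$ of a position $p$ lists the signs of the $K$ cells that contain it.

For each position $p$ and each $\zeta\in\{\pm1\}^K$, there is a *label variable* $\ell_{p,\zeta}$ and a *test variable* $e_{p,\zeta}$. This gives $2H2^K=d4^K$ variables. The solution associated with $b$ is
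$$\{\ell_{p,b(p)}:\ p\le H\}\ \cup\ \{e_{p,\zeta}:\ p\le H,\ \langle\zeta,b(p)\rangle<0\}.$$
It determines $b$.

The program has a choice gate for each level-$k$ block $I$ and each assignment of signs to the cells of level greater than $k$ that meet $I$. The number of such cells is
$$\sum_{j=k+1}^K\max(1,d2^{k-j})\le d+K.$$
The gate chooses the codeword of $I$. If $k>1$, each option is the sum of the gates for the two halves of $I$, with the signs restricted accordingly. If $k=1$, all labels in $I$ are now known, and each option is the sum of the corresponding $O(d2^K)$ variables.

The gate of the single level-$K$ block produces exactly the solutions above. The program is multilinear and has height $K$. There are fewer than $2^K$ blocks, so its size is
$$O(2^K\cdot2^{d+K}\cdot2^d\cdot d2^K)=O(8^{d+K}).$$

### A.2 Approximation forces correlation

Let $\alpha=128\varepsilon\le1$. For every cell $B$, draw $\theta_B$ independently and uniformly from $[-1,1]$. Let $\theta(p)\in[-1,1]^K$ list the values of the cells that contain $p$. Define the weights $w^\theta$ by
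$$w^\theta(\ell_{p,\zeta})=1,\qquad w^\theta(e_{p,\zeta})=\frac{\alpha}{2^K\sqrt K}\,\big(s\langle\theta(p),\zeta\rangle\big)_+ .$$

We compute the weight of a configuration $b$. Fix $p$, let $\zeta$ be uniform, and put $A=\langle\theta(p),\zeta\rangle$ and $\chi=\operatorname{sign}\langle\zeta,b(p)\rangle$. Since $K$ is odd, $\chi=\pm1$. Both $A$ and $|A|\chi$ are odd functions of $\zeta$, so
$$\mathbb E_\zeta\big[(sA)_+\mathbf 1\{\chi=-1\}\big]=\tfrac14\,\mathbb E_\zeta\big[(|A|+sA)(1-\chi)\big]=\tfrac14\big(\mathbb E_\zeta|A|-s\,\mathbb E_\zeta[A\chi]\big).$$
By symmetry among the coordinates, $\mathbb E_\zeta[\zeta_k\chi]=\kappa\,b_k(p)/\sqrt K$, where $\kappa=\mathbb E|Z|$ and $Z=(\zeta_1+\dots+\zeta_K)/\sqrt K$. Hölder's inequality gives
$$\kappa\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}\ge1/\sqrt3>1/2.$$
Summing over the positions, the weight of $b$ is
$$c(\theta)-s\,\frac{\alpha\kappa H}4\,\Gamma(\theta,b),\qquad\text{where}\quad\Gamma(\theta,b)=\frac1{KH}\sum_B|B|\,\theta_Bb_B. \tag{4}$$
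Here $c(\theta)$ does not depend on $b$, and the sum runs over the cells of all levels. For both objectives, the optimal configurations are those that maximize $\Gamma$. Since $\mathbb E_\zeta|A|\le\sqrt K$, every solution has weight at most $(1+\alpha)H\le2H$.

In each block, consider a codeword nearest to the vector of signs of the $\theta_B$. It agrees with at least $3d/4$ of these signs. The magnitudes $|\theta_B|$ are independent of the signs and have mean $1/2$. So the expectation of $\sum_B\theta_Bb_B$ over the cells of the block is at least $d/4$. As $\sum_B|B|=KH$, we obtain
$$\mathbb E_\theta\max_b\Gamma(\theta,b)\ge1/4.$$

Now fix an $\varepsilon$-approximate $L$-Lipschitz algorithm. By (4), its expected $\Gamma$ falls short of the maximum by at most $8\varepsilon/(\alpha\kappa)\le1/8$. Let $h_B(w)$ be the expected sign of cell $B$ in its output on weights $w$. Then
$$\sum_B|B|\;\mathbb E_\theta\big[\theta_B\,h_B(w^\theta)\big]\ge\frac{KH}8. \tag{5}$$

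### A.3 Stability limits correlation

From now on all label variables have weight $1$, and we view $h_B$ as a function of the test weights.

Fix a position $p$ and two configurations $b,b'$ with $b(p)\ne b'(p)$. Let $k$ be the highest level at which these two labels differ. Then
$$\sum_{B\ni p}|B|\,|b_B-b_B'|\le2\sum_{j\le k}2^{j-1}<2^{k+1}.$$
The level-$k$ block containing $p$ has different codewords in $b$ and $b'$. So the labels differ on at least $(d/4)2^{k-1}$ positions. Each such position contributes $2$ to the distance in (1), through its label variables. That distance is therefore at least $d2^{k-2}$, and the sum above is at most $8/d$ times the distance.

Taking expectations under the coupling in (1), we get
$$\sum_{B\ni p}|B|\,|h_B(w)-h_B(w')|\le\frac{8L}d\,\|w-w'\|_1\qquad\text{for every }p. \tag{6}$$
In particular, each $h_B$ is Lipschitz.

Let $U$ be a random vector with a smooth density, compactly supported in the open positive orthant of the test weights. For $\delta>0$, set $h_B^\delta(w)=\mathbb E\,h_B(w+\delta U)$. These functions are smooth, satisfy (6), and converge uniformly to $h_B$ as $\delta\to0$. Writing $\partial_{p,\zeta}$ for the derivative in the weight of $e_{p,\zeta}$, we have
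$$\sum_{B\ni p}|B|\,|\partial_{p,\zeta}h_B^\delta|\le\frac{8L}d\qquad\text{for all }p,\zeta. \tag{7}$$

For $x$ uniform on $[-1,1]$ and a Lipschitz function $\phi$, integration by parts gives
$$\mathbb E[x\,\phi(x)]=\tfrac12\,\mathbb E[(1-x^2)\,\phi'(x)]\le\tfrac12\,\mathbb E|\phi'(x)|.$$
The weight $w^\theta(e_{p,\zeta})$ depends on $\theta_B$ only if $p\in B$. In that case it is piecewise linear in $\theta_B$, with slope at most $\alpha/(2^K\sqrt K)$ in absolute value. Apply the last inequality to each $\theta_B$, and then use the chain rule and (7):
$$\sum_B|B|\;\mathbb E_\theta\big[\theta_Bh_B^\delta(w^\theta)\big]\le\frac{\alpha}{2\cdot2^K\sqrt K}\sum_{p,\zeta}\mathbb E_\theta\sum_{B\ni p}|B|\,\big|\partial_{p,\zeta}h_B^\delta(w^\theta)\big|\le\frac{4\alpha HL}{d\sqrt K}.$$
Letting $\delta\to0$ and comparing with (5), we conclude that
$$L\ge\frac{d\,K^{3/2}}{32\,\alpha}=\frac{d\,K^{3/2}}{4096\,\varepsilon}.\qquad∎$$
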